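\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\setlist[enumerate]{label=(\alph*)}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Reg}{\mathrm{Reg}_N}
\newcommand{\Ror}{R_N^{\mathrm{oracle}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{A Sharp Threshold for Ratio Optimality in Event Studies with Unknown Error Distribution}
\author{Claude}
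\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how closely one can track the Bayes oracle for unit-level treatment effects in a short dynamic panel when the error distribution is unknown. Each effect is measured only once and may depend on the unit effect and the initial outcome. Botosaru and Liu (2025) state $\varepsilon_0$-ratio optimality for Gaussian errors and Gaussian autoregressive effects. We remove both restrictions. We construct a two-step estimator that is $\varepsilon_0$-ratio optimal for every $\varepsilon_0>1/2$, uniformly over priors and over a nonparametric class of smooth error distributions, and we show that no estimator reaches $\varepsilon_0=1/2$. If the errors happen to be Gaussian, the same estimator is ratio optimal for every $\varepsilon_0>0$. We also show that the minimax compound regret is $N^{3/4+o(1)}$ for any fixed number of pre-treatment periods greater than one. No result requires a characteristic function to be non-vanishing.
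\end{abstract}

\section{Introduction}

An event study with many units and few periods gives one noisy measurement of each unit's response at each horizon. Empirical Bayes methods improve these measurements by pooling across units. Their benchmark is an oracle who knows the data generating process and reports posterior means. An estimator is called $\varepsilon_0$-ratio optimal if its excess compound risk, or regret, is negligible relative to the oracle risk plus $N^{\varepsilon_0}$. This criterion remains demanding when there is little heterogeneity and the oracle risk is far below $N$.

The usual route to ratio optimality is Tweedie's formula, which needs Gaussian errors. No averaging takes place within a single period, so the central limit theorem does not supply normality here. Learning the error distribution instead meets two obstacles. The pre-treatment errors are observed only in combination with the unit effect. Moreover, a time-varying treatment effect has no second measurement against which a shrinkage rule could be fitted.

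In this paper we study the model
\[
Y_{it}=\rho Y_{i,t-1}+\alpha_i+\sum_{j=0}^J D_{it}^j\delta_{ij}+U_{it},\qquad U_{it}\overset{\mathrm{iid}}{\sim}F,
\]
in which $\rho$, $F$, and the joint distribution of $(\alpha_i,\delta_{i0},\dots,\delta_{iJ},Y_{i0})$ are all unknown. Theorem 3.2 of Botosaru and Liu (2025), henceforth BL, states ratio optimality when $F$ is Gaussian and $\delta_{ij}$ follows an autoregression with Gaussian shocks.

Our main result, Theorem \ref{thm:ratio}, finds the exact range of $\varepsilon_0$ without these restrictions. Over classes of smooth error distributions with exponential tails, uniform $\varepsilon_0$-ratio optimality can be guaranteed if and only if $\varepsilon_0>1/2$. The estimator that achieves this also attains every $\varepsilon_0>0$ when $F$ is Gaussian, without being told so. The conclusion of BL is therefore kept in full on their model. Theorem \ref{thm:minimax} adds that the minimax regret is $N^{3/4+o(1)}$.

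The two exponents differ for the following reason. In the worst case the unit effects are diffuse, and the pre-treatment data are informative only about quadratic expressions in the characteristic function of $F$. Features of size $N^{-1/4}$ then go undetected, which causes regret $N^{3/4}$. This bound alone gives ratio optimality only for $\varepsilon_0>3/4$. We show, however, that a small oracle risk makes the remaining periods and the initial outcome strong instruments for learning $F$. The hardest error distributions thus cannot do their damage at the priors where the ratio criterion is strictest.

\paragraph{Related literature.}
For Gaussian errors, ratio optimality goes back to Brown and Greenshtein (2009) and Jiang and Zhang (2009). Liu, Moon, and Schorfheide (2020) extend it to dynamic panels, and BL, the closest earlier work, adapt their analysis to event studies. Song, Lee, and Ng (2026) prove regret consistency in Gaussian panels with heterogeneous coefficients. In the normal means problem with light-tailed priors, the minimax compound regret is polylogarithmic and its order is now known (Polyanskiy and Wu, 2021; Chen and Wu, 2026; J.~Liu, 2026).

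For unknown errors, Chen, Deb, and Ignatiadis (2026) bound the regret of Gaussian procedures with an extra term that vanishes as the number of measurements per unit grows. Ignatiadis, Saha, Sun, and Muralidharan (2023) keep this number fixed and allow the error distribution to vary across units. They need replicates of the target, and they match an oracle that holds out one replicate at a time. Here $T$ is fixed, the treatment effects have no replicates, and the oracle uses all the data.

We borrow several tools. The Fourier form of Tweedie's formula for a known error distribution is due to Raphan and Simoncelli (2011); see also Torres (2026). Our moment conditions descend from Kotlarski (1967), in the forms used by Evdokimov and White (2012) and Kato, Sasaki, and Ura (2021). Ridge regularization in the frequency domain follows Hall and Meister (2007), and our final projection is in the spirit of the limited translation rules of Efron and Morris (1971).

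Section \ref{sec:model} sets up the model and identifies the oracle. Section \ref{sec:est} gives the estimator, the regret bounds, and the ratio optimality theorem. Section \ref{sec:ext} contains two extensions, and Section \ref{sec:concl} closes. All proofs are in Appendix \ref{sec:proofs}.

\section{Model and identification}\label{sec:model}
\subsection{Importance of the error distribution}

Suppose that we observe $Z=\mu+U$, where $U$ has mean zero, variance $\sigma^2$, and a smooth density $f$ with Fisher information $\mathcal I(f)$. Let the prior be a point mass at $\mu=0$, so that the oracle makes no error. Even with the true marginal density, the Gaussian Tweedie rule has risk
\[
\E\left(U+\sigma^2f'(U)/f(U)\right)^2=\sigma^2\left(\sigma^2\mathcal I(f)-1\right),
\]
which is positive unless $f$ is Gaussian. Its regret over $N$ units is of order $N$, so ratio optimality fails for every $\varepsilon_0\le1$.

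\subsection{Dynamic panel with unrestricted treatment effect paths}

We observe $Y_i=(Y_{i0},\dots,Y_{iT})$ for $i=1,\dots,N$, with $T$ fixed. Treatment starts at a common date $t_0$, and $D_{it}^j=\mathbf 1\{t-j=t_0\}$. For $t=1,\dots,T$, write the model as
\begin{equation}\label{eq:model}
Z_{it}:=Y_{it}-\rho Y_{i,t-1}=\mu_{it}+U_{it},\qquad
\mu_{it}=\alpha_i+\sum_{j=0}^JD_{it}^j\delta_{ij}.
\end{equation}
Let $Z_i,\mu_i,U_i\in\R^T$ stack these variables, and put $S_i=(Z_i,Y_{i0})$. The prior $\pi$ is the distribution of $(\mu_i,Y_{i0})$. A model is a triple $P=(\rho,F,\pi)$.

The target is $\lambda_i=(\alpha_i,\delta_{i0},\dots,\delta_{iJ_0})$ for a fixed $0\le J_0\le J$. The choice $J_0=0$ is the target of BL, and $J_0=J$ gives the whole path. Since $\alpha_i=\mu_{i1}$ and $\delta_{ij}=\mu_{i,t_0+j}-\mu_{i1}$, we have $\lambda_i=H\mu_i$ for a known matrix $H$. The oracle reports
\[
m_i=m(S_i)=\E[\lambda_i\mid Y_i]=H\left(Z_i-\E[U_i\mid S_i]\right).
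\]

\subsection{Identification}

\begin{assumption}[Model]\label{as:model}\leavevmode
\begin{enumerate}
\item $(Y_{i0},\mu_i,U_i)$ is i.i.d.\ across $i$ and has finite second moments.
\item $U_{i1},\dots,U_{iT}$ are i.i.d.\ from $F$, have mean zero, and are independent of $(Y_{i0},\mu_i)$.
\item $t_0\ge3$ and $t_0+J\le T$.
\end{enumerate}
\end{assumption}

Let $\varphi$ be the characteristic function of $F$. For $\omega=(\xi,\zeta)\in\R^T\times\R$ and $s\in\R$, define
\begin{equation}\label{eq:moments}
\begin{aligned}
\Phi(\omega)&=\E e^{\ii\omega\cdot S_i},&
\Psi(\omega)&=\E\left[(Z_{i1}-Z_{i2})e^{\ii\omega\cdot S_i}\right],\\
b(s)&=\E e^{\ii s(Z_{i1}-Z_{i2})},&
a(s)&=\E\left[(Z_{i1}-\E Z_{i1})e^{\ii s(Z_{i1}-Z_{i2})}\right].
\end{aligned}
\end{equation}
Given $\rho$, these are moments of observables. Put $\kappa=a/b$ where $b\ne0$, and $\kappa=0$ elsewhere.

\begin{theorem}[Identification of the oracle]\label{thm:id}
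Under Assumption \ref{as:model}, for each $t$ and all $\omega$ with $\xi_t$ outside a countable set,
\[
Q_t(\omega):=\E\left[U_{it}e^{\ii\omega\cdot S_i}\right]=\kappa(\xi_t)\Phi(\omega).
\]
Consequently, the oracle rule is identified whenever $\rho$ is.
\end{theorem}

For Gaussian errors, $\kappa(s)=\ii\sigma^2s$, and Fourier inversion gives Tweedie's formula. In general $\varphi$ may vanish on whole intervals. The prior then need not be identified, but its posterior mean still is. The coefficient $\rho$ is identified, for example, by the Anderson and Hsiao (1982) condition $\E[Y_{i0}(Z_{i2}-Z_{i1})]=0$, provided that $\E[Y_{i0}(Y_{i1}-Y_{i0})]\neq0$.

\section{Estimation and asymptotics}\label{sec:est}
\subsection{Two-step estimation}

Let $\cP$ be a class of models satisfying Assumption \ref{as:model}. The constants and sequences in the following assumptions are common to all of its members.

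\begin{assumption}[First step]\label{as:rho}
We have $|\rho|\le M$. There are a pilot estimator $\wh\rho^{\,0}_n$ based on $n$ units and a nondecreasing sequence $\Gamma_n=n^{o(1)}$ such that $\sup_{\cP}\P(|\wh\rho^{\,0}_n-\rho|>\Gamma_n/\sqrt n)\le1/4$ for all large $n$.
\end{assumption}

\begin{assumption}[Tails and smoothness]\label{as:tails}\leavevmode
\begin{enumerate}
\item $\E\exp\{(\|\mu_i\|+|Y_{i0}|+\|U_i\|)/M\}\le2$, and $Y_{i0}$ has a density bounded by $M$.
\item $|\varphi(s)|\le A_k(1+|s|)^{-k}$ for all $s\in\R$ and $k=1,2,\dots$.
\end{enumerate}
\end{assumption}

Condition (b) bounds $\varphi$ only from above. It admits logistic and centered Gumbel errors, finite normal mixtures, and smooth densities with compact or disconnected support. Under (a) and $|\rho|\le M$, Chebyshev's inequality shows that the pilot
$\sum_iY_{i0}(Y_{i2}-Y_{i1})/\sum_iY_{i0}(Y_{i1}-Y_{i0})$
satisfies Assumption \ref{as:rho} with constant $\Gamma_n$ if
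\begin{equation}\label{eq:relevance}
\left|\E[Y_{i0}(Y_{i1}-Y_{i0})]\right|\ge1/M.
\end{equation}

The estimator uses a bandwidth $B$ for the initial outcome and a frequency cutoff $L_N$ that satisfies, for large $N$,
\begin{equation}\label{eq:L}
L_N=N^{o(1)},\qquad L_N\ge\max\{\Gamma_N,\log N\},\qquad
\sup_{\cP}\int_{|s|>L_N}(|\varphi|+|\varphi'|)\le\frac1N .
\end{equation}
Such a sequence exists because $\varphi''$ is bounded, so that Taylor's formula bounds $|\varphi'(s)|$ by a multiple of $\sup_{|x|\ge|s|}|\varphi(x)|^{1/2}$. If $\varphi$ decays exponentially, uniformly on $\cP$, and $\Gamma_n$ is constant, one can take $L_N=\log^2N$. Set
\[
K(\omega)=\mathbf 1\{\|\xi\|_\infty\le L_N\}\,e^{-B^2\zeta^2/2}.
\]
We write $[\,\cdot\,]_{C_N}$ for projection onto the centered Euclidean ball of radius $C_N=\log^2N$. A ratio with zero denominator inside this bracket is set to zero.

The equation $a=\kappa b$ alone is too weak for our purposes, so we add a continuum of further equations. For $v=(v_2,\dots,v_T,\zeta)$, let $\nu$ be the product of the uniform distribution on $[-1,1]^{T-1}$ and $\mathcal N(0,1/(2B^2))$. Define two elements of the Hilbert space $\mathbb C\oplus L^2(\nu)$ by
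\begin{equation}\label{eq:ab}
\ba(s)=\big(a(s),\ b(v_2)\Psi(s,v)+a(v_2)\Phi(s,v)\big),\qquad
\bb(s)=\big(b(s),\ b(v_2)\Phi(s,v)\big).
\end{equation}
The appendix shows that $\ba(s)=\kappa(s)\bb(s)$ wherever $\varphi(s)\ne0$. Inner products are linear in their first argument.

\begin{algorithm}[Empirical Bayes with unknown errors]\label{alg}\leavevmode

\noindent\textbf{Step 1: common parameter.} Compute the pilot on $\lceil\log^2N\rceil$ disjoint blocks, each of $\lfloor N/\lceil\log^2N\rceil\rfloor$ units. Let $\wh\rho$ be the median, clipped to $[-M,M]$. Form $\wh Z_i$ and $\wh S_i$ with $\wh\rho$ in place of $\rho$.

\noindent\textbf{Step 2: unit-specific parameters.}
\begin{enumerate}[label=\arabic*.]
\item Compute the sample analogues of \eqref{eq:moments}, insert them in \eqref{eq:ab}, and set
\[
\wh\kappa(s)=\frac{\langle\wh\ba(s),\wh\bb(s)\rangle}{\|\wh\bb(s)\|^2+1/N}.
\]
\item For $x\in\R^{T+1}$, define $\wh p(x)$ and $\wh q(x)=(\wh q_1(x),\dots,\wh q_T(x))$ by
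\[
\big(\wh p(x),\wh q_t(x)\big)=\mathrm{Re}\int\big(1,\wh\kappa(\xi_t)\big)\,e^{-\ii\omega\cdot x}\,\wh\Phi(\omega)K(\omega)\frac{d\omega}{(2\pi)^{T+1}}.
\]
The robust estimate is $\wt\lambda_i=H\big(\wh Z_i-[\wh q(\wh S_i)/\wh p(\wh S_i)]_{C_N}\big)$.
\item Let $h=1/\log^2N$, and let $k_N$ be the density of $\mathcal N(0,\mathrm{diag}(h^2I_T,B^2))$. For $x=(z,y)$, put
\[
\check p(x)=\frac1N\sum_jk_N(x-\wh S_j),\quad
\check q=-(\wh\sigma^2+h^2)\nabla_z\check p,\quad
\wh\sigma^2=\frac1{2N}\sum_j(\wh Z_{j1}-\wh Z_{j2})^2 .
\]
The Gaussian estimate is $\check\lambda_i=H\big(\wh Z_i-[\check q(\wh S_i)/\check p(\wh S_i)]_{C_N}\big)$.
\item Stack the units. Report the projection $\bar\lambda$ of $\check\lambda$ onto the ball
\[
\mathcal B=\{\lambda:\|\lambda-\wt\lambda\|^2\le t_N\},\qquad
t_N=N^{1/2}\exp\sqrt{\log N\cdot\log(L_N/B)} .
\]
\end{enumerate}
\end{algorithm}

The guarantees for unknown $F$ come from $\wt\lambda$. Items 3 and 4 serve only to keep the stronger guarantee under normality.

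\subsection{Regret bounds}

Let $\Ror=\sum_i\E\|m_i-\lambda_i\|^2$. Units are independent, so the regret of an estimator $\wh\lambda$ is
\[
\Reg(\wh\lambda):=\sum_{i=1}^N\E\|\wh\lambda_i-\lambda_i\|^2-\Ror=\sum_{i=1}^N\E\|\wh\lambda_i-m_i\|^2 .
\]
Let $\pi_B$ be the prior obtained from $\pi$ by adding independent $\mathcal N(0,B^2)$ noise to $Y_{i0}$. Call two distributions \emph{$(\eta,\tau)$-close} if the probability of any event under either one is at most $1+\eta$ times its probability under the other, plus $\tau$.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Under Assumptions \ref{as:model}, \ref{as:rho}, and \ref{as:tails}, there is a constant $c$ such that the following holds for all large $N$. If $P\in\cP$, $N^{-1/2}\le B\le1$, and $\pi$ and $\pi_B$ are $(\eta,\tau)$-close with $\eta\le1$, then
\[
\Reg(\wt\lambda)\le\left(6\eta+L_N^cN^{-1/4}\right)\Ror+L_N^c\left(N^{1/2}/B+N\tau\right).
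\]
\end{theorem}

The slow rate $N^{-1/4}$ multiplies the oracle risk, and not $N$. The next theorem shows that its exponent cannot be improved. Let $\cP_1$ consist of all models that satisfy Assumptions \ref{as:model} and \ref{as:tails}, $|\rho|\le M$, and \eqref{eq:relevance}, and in which shifting $Y_{i0}$ by any $x$ moves $\pi$ by at most $M|x|$ in total variation.

\begin{theorem}[Minimax regret]\label{thm:minimax}
Suppose that $M$ and each $A_k$ exceed certain constants that depend only on $T$ and $k$. Then there are $c_0,c>0$ such that, for large $N$,
\[
c_0N^{3/4}\le\inf_{\wh\lambda}\sup_{\cP_1}\Reg(\wh\lambda)\le L_N^cN^{3/4}.
\]
The upper bound is attained by $\wt\lambda$ with $B=N^{-1/4}$.
\end{theorem}

The lower bound holds for every $t_0$, so further pre-treatment periods do not change the exponent. It uses models with known $\rho$, an uninformative initial outcome, and effects that follow the autoregression of BL with coefficient zero.

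\subsection{Ratio optimality for empirical Bayes}

As in BL, an estimator is \emph{$\varepsilon_0$-ratio optimal on $\cP$} if
\begin{equation}\label{eq:ratio}
\sup_{\cP}\frac{\Reg(\wh\lambda)}{\Ror+N^{\varepsilon_0}}\longrightarrow0 .
\end{equation}

\begin{assumption}[Dependence on the initial outcome]\label{as:crc}
There are $B_N\to0$ with $1/B_N=N^{o(1)}$ and $\eta_N\to0$ such that, for all large $N$ and all $P\in\cP$, $\pi$ and $\pi_{B_N}$ are $(\eta_N,1/N)$-close.
\end{assumption}

\begin{theorem}[Ratio optimality]\label{thm:ratio}
Let $\cP$ satisfy Assumptions \ref{as:model} and \ref{as:rho}--\ref{as:crc}, and let $\bar\lambda$ be the output of Algorithm \ref{alg} with $B=B_N$.
\begin{enumerate}
\item For every $\varepsilon_0>1/2$, $\bar\lambda$ is $\varepsilon_0$-ratio optimal on $\cP$.
\item For every $\varepsilon_0>0$, $\bar\lambda$ is $\varepsilon_0$-ratio optimal on $\{P\in\cP:F\text{ is Gaussian}\}$.
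\item The range in (a) is exact. There is a class satisfying the same assumptions on which, for every estimator and every $\varepsilon_0\le1/2$, the supremum in \eqref{eq:ratio} has a positive lower limit.
\end{enumerate}
\end{theorem}

The uniformity in (a) is joint in $\rho$, $F$, and $\pi$, and it includes priors whose oracle risk is zero or arbitrarily small.

\begin{remark}[Comparison with BL]
The conditions of Theorem 3.2 in BL imply ours. Their Assumption A.5 gives Assumption \ref{as:rho} by Markov's inequality. Their Gaussian shocks and Assumptions A.2--A.3 give Assumption \ref{as:tails}. Under their Assumptions A.1--A.3, the density ratio of $\pi_{B_N}$ to $\pi$ is uniformly $1+o(1)$ on a set whose complement has probability $O(N^{-2})$ under both, which gives Assumption \ref{as:crc}. Their Assumption A.4 on posterior means is not needed. We prove (b) directly and do not rely on their theorem. Their estimator reduces $Z_i$ to an ordinary least squares statistic, which need not be sufficient when the composite errors are not spherical. Algorithm \ref{alg} uses all of $Z_i$.
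\end{remark}

\section{Extensions}\label{sec:ext}
\subsection{Known error distribution}

The cost of non-normality can be separated from the cost of not knowing $F$. Let $\cP_2$ be the part of $\cP_1$ on which $\rho=0$ and $Y_{i0}$ is standard logistic and independent of $\mu_i$.

\begin{proposition}[Value of knowing $F$]\label{prop:known}
In the setting of Theorem \ref{thm:minimax}, the minimax regret on $\cP_2$ is $N^{3/4+o(1)}$. It falls to $N^{1/2+o(1)}$ if estimators may depend on $F$.
\end{proposition}

\subsection{Rough and heavy-tailed distributions}

Assumptions \ref{as:tails} and \ref{as:crc} are needed only for rates and uniformity. The next result allows discrete errors, polynomial tails, and arbitrary dependence on $Y_{i0}$.

\begin{proposition}[Pointwise optimality]\label{prop:pointwise}
Compute $\wt\lambda$ with $B=1/\log N$ and with $K(\omega)=e^{-B^2\|\omega\|^2/2}$. For every fixed model satisfying Assumptions \ref{as:model} and \ref{as:rho}, $\Reg(\wt\lambda)=o(N)$.
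\end{proposition}

\section{Conclusion}\label{sec:concl}

Ratio optimality in event studies requires neither Gaussian errors nor a time series model for the treatment effects. With an unknown smooth error distribution, the threshold is $\varepsilon_0=1/2$ and the minimax regret is $N^{3/4+o(1)}$. The threshold can be attained without giving up the Gaussian guarantee.

Our tuning sequences depend on the class, and our lower bounds use error densities that are zero or very small on an interval. Data-driven tuning and the best exponent for a given non-Gaussian $F$ are not settled here.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Anderson, T. W., and C. Hsiao (1982): ``Formulation and estimation of dynamic models using panel data,'' \emph{Journal of Econometrics}, 18, 47--82.
\item Botosaru, I., and L. Liu (2025): ``Time-varying heterogeneous treatment effects in event studies,'' arXiv:2509.13698.
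\item Brown, L. D., and E. Greenshtein (2009): ``Nonparametric empirical Bayes and compound decision approaches to estimation of a high-dimensional vector of normal means,'' \emph{Annals of Statistics}, 37, 1685--1704.
\item Chen, J., N. Deb, and N. Ignatiadis (2026): ``Normal approximations in nonparametric empirical Bayes,'' arXiv:2605.31599.
\item Chen, J., and Y. Wu (2026): ``Sharp regret--Hellinger bounds for Gaussian empirical Bayes via polynomial approximation,'' arXiv:2605.02070.
\item Devroye, L., and A. Krzy\.zak (1989): ``An equivalence theorem for $L_1$ convergence of the kernel regression estimate,'' \emph{Journal of Statistical Planning and Inference}, 23, 71--82.
\item Efron, B., and C. Morris (1971): ``Limiting the risk of Bayes and empirical Bayes estimators, Part I,'' \emph{Journal of the American Statistical Association}, 66, 807--815.
\item Evdokimov, K., and H. White (2012): ``Some extensions of a lemma of Kotlarski,'' \emph{Econometric Theory}, 28, 925--932.
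\item Hall, P., and A. Meister (2007): ``A ridge-parameter approach to deconvolution,'' \emph{Annals of Statistics}, 35, 1535--1558.
\item Ignatiadis, N., S. Saha, D. L. Sun, and O. Muralidharan (2023): ``Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data,'' \emph{Journal of the American Statistical Association}, 118, 987--999.
\item Jiang, W., and C.-H. Zhang (2009): ``General maximum likelihood empirical Bayes estimation of normal means,'' \emph{Annals of Statistics}, 37, 1647--1684.
\item Kato, K., Y. Sasaki, and T. Ura (2021): ``Robust inference in deconvolution,'' \emph{Quantitative Economics}, 12, 109--142.
\item Kotlarski, I. (1967): ``On characterizing the gamma and the normal distribution,'' \emph{Pacific Journal of Mathematics}, 20, 69--76.
\item Liu, J. (2026): ``Sharp minimax rates for estimating Gaussian mixture scores under tail constraints,'' arXiv:2612.20249.
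\item Liu, L., H. R. Moon, and F. Schorfheide (2020): ``Forecasting with dynamic panel data models,'' \emph{Econometrica}, 88, 171--201.
\item Polyanskiy, Y., and Y. Wu (2021): ``Sharp regret bounds for empirical Bayes and compound decision problems,'' arXiv:2109.03943.
\item Raphan, M., and E. P. Simoncelli (2011): ``Least squares estimation without priors or supervision,'' \emph{Neural Computation}, 23, 374--420.
\item Song, M., S. Lee, and S. Ng (2026): ``Empirical Bayes estimation in heterogeneous coefficient panel models,'' arXiv:2601.07059.
\item Torres, S. (2026): ``Tweedie calculus,'' arXiv:2604.14486.
\end{list}}

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{sec:proofs}

We drop the unit index where possible, and write $r=\Ror/N$, $\epsilon=N^{-1/2}$, and $\psi(s)=\E[U_1e^{\ii sU_1}]=-\ii\varphi'(s)$. Throughout, $N$ is large. Constants in $\lesssim$ and $O(\cdot)$ are uniform over the class and over $B$, $\eta$, and $\tau$.

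\subsection{Identification}

\begin{proof}[Proof of Theorem \ref{thm:id}]
Let $G_t(\omega)=\E e^{\ii(\omega\cdot S-\xi_tU_t)}$. We have $Z_1-Z_2=U_1-U_2$ and $Z_1-\E Z_1=\alpha-\E\alpha+U_1$. By independence,
\begin{equation}\label{eq:factor}
\Phi=\varphi(\xi_t)G_t,\qquad Q_t=\psi(\xi_t)G_t,\qquad a=\psi\overline\varphi,\qquad b=|\varphi|^2 .
\end{equation}
The identity follows if $\varphi(\xi_t)\ne0$, and also if $\varphi(\xi_t)=\psi(\xi_t)=0$. The remaining values of $\xi_t$ are zeros of $\varphi$ with nonzero derivative. They are isolated zeros and hence countable. Since $Q_t$ is continuous, it is determined everywhere. It is the Fourier transform of the signed measure $\E[U_t\mid S=x]\,\P(S\in dx)$, so it determines $\E[U_t\mid S]$ almost surely.
\end{proof}

By \eqref{eq:factor}, $a(v_2)\Phi(s,v)=b(v_2)Q_2(s,v)$. Since $\Psi=Q_1-Q_2$, the second component of $\ba(s)$ equals $b(v_2)Q_1(s,v)$. Therefore
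\begin{equation}\label{eq:g}
\ba=\psi\bg,\qquad\bb=\varphi\bg,\qquad
\bg(s)=\big(\overline{\varphi(s)},\ b(v_2)G_1(s,v)\big),\qquad|\varphi|\le\|\bg\|\le\sqrt2 .
\end{equation}

\subsection{Oracle inequality}

For $0<d\le1/2$, put $I_d=1+|\psi|/(|\varphi|+d)$. The first lemma takes the place of a lower bound on $|\varphi|$.

\begin{lemma}[Logarithmic derivative]\label{lem:log}
The integral of $I_d$ over any interval of length one is $O(\log^2(1/d))$ under Assumption \ref{as:tails}(a). It is $O(d^{-1/2}\log(1/d))$ if $F$ merely has finite variance.
\end{lemma}

\begin{proof}
Suppose that $n\ge2$ and $l>0$ satisfy $\E|U_1|^nl^n/n!\le d$. On an interval of length $l$, let $w$ be the real or the imaginary part of $\varphi$, and let $W$ be its Taylor polynomial of degree $n-1$ at the left endpoint. Then $|w-W|\le d$ and $\int|w'-W'|\le d$. In particular, $|W|+d\le2(|\varphi|+d)$ and $|W|\le2$. The polynomial has at most $n$ monotone pieces, so
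\[
\int\frac{|w'|}{|\varphi|+d}\le1+2\int\frac{|W'|}{|W|+d}\le1+4n\log(1+2/d).
\]
Under Assumption \ref{as:tails}(a), $\E|U_1|^n\le2M^nn!$, and we take $l=1/(2M)$ and $n=\lceil\log_2(2/d)\rceil$. With finite variance we take $n=2$ and $l$ a small multiple of $\sqrt d$. Summing over $\lceil1/l\rceil$ intervals gives both bounds.
\end{proof}

\begin{lemma}[Ridge estimate]\label{lem:ridge}
Let $V=1+(\|\wh\ba-\ba\|+\|\wh\bb-\bb\|)/\epsilon$. At every $s$,
\[
|\wh\kappa|\lesssim VI_\epsilon,\qquad|\wh\kappa\varphi-\psi|\lesssim V^2\,d\,I_d .
\]
The second bound holds for $d=\sqrt\epsilon$, and also for any $d$ with $d\|\bg(s)\|\ge\epsilon$.
\end{lemma}

\begin{proof}
Put $\gamma=\|\bg\|$ and $n=(\|\wh\bb\|^2+\epsilon^2)^{1/2}$. By \eqref{eq:g}, $|\varphi|\gamma+\epsilon\le\|\wh\bb\|+V\epsilon\le2Vn$. Since $\gamma\le\sqrt2$,
\[
|\wh\kappa|\le\frac{\|\wh\ba\|}{n}\le\frac{2V|\psi|\gamma}{|\varphi|\gamma+\epsilon}+V\lesssim VI_\epsilon .
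\]
Next, $\varphi\ba=\psi\bb$ gives
$n^2(\wh\kappa\varphi-\psi)=\langle\varphi(\wh\ba-\ba)-\psi(\wh\bb-\bb),\wh\bb\rangle-\psi\epsilon^2$. Hence
\[
|\wh\kappa\varphi-\psi|\le\frac{V\epsilon(|\varphi|+|\psi|)}{n}\le2V^2(|\varphi|+|\psi|)\frac{\epsilon}{|\varphi|\gamma+\epsilon}.
\]
The last fraction is at most $2d/(|\varphi|+d)$. This is immediate if $d\gamma\ge\epsilon$. If $d^2=\epsilon$, it follows from $\gamma\ge|\varphi|$ and $d(|\varphi|+d)\le2(|\varphi|^2+d^2)$.
\end{proof}

For any distribution of $(\mu,U,Y_0)$, we set $S=(\mu+U,Y_0)$ and call $\E\|\lambda-\E[\lambda\mid S]\|^2$ its oracle risk per unit. Let $P^*$ be the distribution with prior $\pi_B$ and errors from $F$, and let $r^*$ be its oracle risk per unit. The next lemma is the reason why the threshold is $1/2$ and not $3/4$.

\begin{lemma}[Small oracle risk gives strong instruments]\label{lem:iv}
Under Assumption \ref{as:tails}, there is $c_*\in(0,1]$ such that, for $B\le1$,
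\[
s^2r^*\le c_*\quad\Longrightarrow\quad\|\bg(s)\|^2\ge c_*B .
\]
\end{lemma}

\begin{proof}
Under $P^*$, let $p_0$ be the density of $Y_0$, let $\pi_y$ be the distribution of $\mu$ given $Y_0=y$, and let $r(y)=\E^*[\mathrm{Var}^*(\alpha\mid S)\mid Y_0=y]$. By Markov's inequality, there is a constant $R$ for which
\[
\mathcal Y=\Big\{y:\ |y|\le R,\ \ r(y)\le4r^*,\ \int e^{\|\mu\|/M}d\pi_y\le8\Big\}
\]
has $p_0$-probability at least $1/4$. Fix $y\in\mathcal Y$. Double integrals below are with respect to $\pi_y(d\mu)\pi_y(d\wt\mu)$, with $\wt\alpha=\wt\mu_1$.

The density $f$ of $F$ is uniformly Lipschitz by Assumption \ref{as:tails}(b), and $\max f\gtrsim1$ by (a). Write $f_\mu(z)=\prod_tf(z_t-\mu_t)$. It follows that there is a constant $h_0>0$ with $\int\sqrt{f_\mu f_{\wt\mu}}\gtrsim1$ whenever $\|\mu-\wt\mu\|_\infty\le h_0$. Let $p_y=\int f_\mu\,d\pi_y$. A variance is half the mean squared difference of two independent draws, so
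\[
2r(y)=\iint(\alpha-\wt\alpha)^2\int_{p_y>0}\frac{f_\mu f_{\wt\mu}}{p_y}\,dz
\ge\iint(\alpha-\wt\alpha)^2\Big(\int\sqrt{f_\mu f_{\wt\mu}}\,dz\Big)^2
\]
by the Cauchy--Schwarz inequality.

Let $k(x)=\prod_{t=2}^T(1-|x_t|/h_0)_+$. Because $\mu_1=\mu_2$, $k(\mu-\wt\mu)>0$ implies $\|\mu-\wt\mu\|_\infty\le h_0$. Thus $\iint k(\mu-\wt\mu)(\alpha-\wt\alpha)^2\lesssim r^*$. The moment bound on $\pi_y$ gives a cube of side $h_0/2$ with mass $\gtrsim1$, so $\iint k(\mu-\wt\mu)\ge c_1$ for a constant $c_1>0$. The function $k$ is the characteristic function of a probability density $\varpi$ on $\R^{T-1}$, namely a product of Fej\'er densities. For $w=(w_2,\dots,w_T)$, put
\[
W_y(w)=\int\exp\Big(\ii s\alpha+\ii\sum_{t\ge2}w_t\mu_t\Big)d\pi_y .
\]
If $c_*$ is small enough, $\cos x\ge1-x^2/2$ yields
\begin{equation}\label{eq:energy}
\int|W_y|^2\varpi\,dw=\iint k(\mu-\wt\mu)\cos\big(s(\alpha-\wt\alpha)\big)\ge c_1-O(s^2r^*)\ge c_1/2 .
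\end{equation}

Choose a constant $c_2\in(0,1]$ with $|\varphi|\ge1/2$ on $[-c_2,c_2]$, and let $\mathcal Q=[-c_2,c_2]^{T-1}$. We claim that $\int_{\mathcal Q}|W_y|^2\gtrsim1$. Each $W_y$ extends holomorphically to $\{\|\mathrm{Im}\,w\|<1/M\}$ and is bounded there by $8$, whatever the value of $s$. If the claim failed, Montel's theorem would give a locally uniformly convergent sequence of such functions, all satisfying \eqref{eq:energy}, whose limit vanishes on $\mathcal Q$. The limit would then vanish identically. By dominated convergence this contradicts \eqref{eq:energy}.

Finally,
\[
e^{-B^2\zeta^2/2}G_1(s,w,\zeta)=\prod_{t\ge2}\varphi(w_t)\int e^{\ii\zeta y}W_y(w)p_0(y)\,dy,
\]
and the density of $\zeta$ under $\nu$ is a numerical multiple of $Be^{-B^2\zeta^2}$. Plancherel's theorem in $\zeta$ gives
\[
\|\bg(s)\|^2\gtrsim B\int_{\mathcal Q}\int|W_y(w)|^2p_0(y)^2\,dy\,dw\gtrsim B\int_{\mathcal Y}p_0^2\ge\frac{B}{32R}.
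\]
Decreasing $c_*$ if necessary completes the proof.
\end{proof}

\begin{lemma}[Change of oracle]\label{lem:change}
Let Assumption \ref{as:tails}(a) hold. Let $P^\sharp$ be a distribution of $(\mu,U,Y_0)$ that is $(\eta,\tau)$-close to the true one, with $\eta\le1$ and $\E^\sharp e^{\|U\|/M}\lesssim1$. Suppose that $S$ has density $p^\sharp$ under $P^\sharp$. Let $r^\sharp$ be the oracle risk per unit, $u^\sharp(x)$ any version of $\E^\sharp[U\mid S=x]$, and $m_i^\sharp=H(Z_i-[u^\sharp(S_i)]_{C_N})$. Then:
\begin{enumerate}
\item $r^\sharp\le2r+O(C_N^2\tau+1/N)$ and $\E\|m_i^\sharp-m_i\|^2\le3\eta r+O(C_N^2\tau+1/N)$.
\item $\E\min\{1,d/p^\sharp(S)\}\lesssim C_N^{T+1}d+\tau+1/N$ for all $d>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Integrating over level sets extends closeness from events to functions with values in $[0,1]$. For a rule $u$ with $\|u\|\le C_N$, the loss $\|H(U-u(S))\|^2$ is $O(C_N^2)$ on $\{\|U\|\le C_N\}$. The complement contributes $O(1/N)$ to the risk under either distribution. So the risk of $u$ under either distribution is at most $1+\eta$ times its risk under the other, plus $O(C_N^2\tau+1/N)$. By Jensen's inequality, truncating a posterior mean of $U$ at $C_N$ raises its risk under its own distribution by $O(1/N)$.

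Apply these facts to the truncated true posterior mean, and then to $[u^\sharp]_{C_N}$. Up to $O(C_N^2\tau+1/N)$, they give
\[
r^\sharp\le(1+\eta)r,\qquad r+\E\|m_i^\sharp-m_i\|^2\le(1+\eta)r^\sharp ,
\]
which proves (a). For (b), discard the event $\|S\|>C_N$, of probability $O(1/N)$. On its complement use closeness and $p^\sharp\min\{1,d/p^\sharp\}\le d$.
\end{proof}

We record three deterministic bounds. First, if $p_1\ge0$ and $|p_2-p_1|+\|q_2-q_1\|\le\Delta$ with $\Delta>0$, then
\begin{equation}\label{eq:quot}
\big\|[q_2/p_2]_{C_N}-[q_1/p_1]_{C_N}\big\|\le4C_N\min\{1,\Delta/p_1\}.
\end{equation}
This is trivial if $\Delta>p_1/2$. Otherwise, replacing $q_2$ by $q_1$ costs at most $2\Delta/p_1$. Replacing $p_2$ by $p_1$ then rescales the vector, and costs at most $C_N|p_1/p_2-1|\le2C_N\Delta/p_1$ after truncation.

Second, differentiation in $\rho$ shows that using $\wh\rho$ in place of $\rho$ changes $\wh\Phi(\xi,\zeta)$ and $\wh\Psi(\xi,\zeta)$ by at most a multiple of
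\begin{equation}\label{eq:plug}
|\wh\rho-\rho|\,(1+\|\xi\|)\Big(1+\frac1N\sum_j\|Y_j\|^2\Big).
\end{equation}
The same holds for $\wh a(s)$ and $\wh b(s)$, with $|s|$ in place of $\|\xi\|$.

Third, let $p_K$ and $q_K$ be the inverse Fourier transforms of $\Phi K$ and $(Q_tK)_{t\le T}$, and let $\bar p$ be the supremum of the density of $Y_0$ under $P^*$. The inverse transform in $\zeta$ of $G_t(\xi,\zeta)e^{-B^2\zeta^2/2}$ is bounded by $\bar p$. By \eqref{eq:factor}, $\wh\kappa\wh\Phi-Q_t=\wh\kappa(\wh\Phi-\Phi)+(\wh\kappa\varphi-\psi)G_t$. Hence $\Delta_0=\sup_x(|\wh p-p_K|+\|\wh q-q_K\|)$ satisfies
\begin{equation}\label{eq:sup}
\Delta_0\lesssim\sum_t\int(1+|\wh\kappa(\xi_t)|)\,|\wh\Phi-\Phi|\,K\,d\omega
+\bar p\sum_t\int|\wh\kappa\varphi-\psi|(\xi_t)\,K(\xi,0)\,d\xi .
\end{equation}
For the same reason, $p_K$ and $q_K$ are Lipschitz in $z$ with constant $O(\bar p\int\|\xi\|K(\xi,0)\,d\xi)$.

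\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Write $X_1\prec X_2$ if, for some constant $c$, the inequality $X_1\le L_N^cX_2$ fails with probability $O(N^{-D})$ for every $D$, uniformly.

\emph{Step 1: sample moments.} By Hoeffding's inequality for the number of inaccurate blocks, which is the standard argument for a median of estimates,
\begin{equation}\label{eq:rho}
\P\big(|\wh\rho-\rho|>2\epsilon\,\Gamma_N\log N\big)\le e^{-(\log N)^2/8}.
\end{equation}
Thus $|\wh\rho-\rho|\prec\epsilon$. Also $\max_j\|Y_j\|\prec1$ by the tail bound. At the true $\rho$, the sample moments in \eqref{eq:moments} are built from subexponential summands and have Lipschitz constants $\prec1$ in the frequency. Apply Bernstein's inequality on a grid of mesh $1/N$, and then \eqref{eq:plug}. This shows that all four moments are estimated with error $\prec\epsilon$, simultaneously for $|s|,\|\xi\|_\infty\le L_N$ and $|\zeta|\le N$. For $|\zeta|>N$ the errors are $\prec1$. That region has weight $O(e^{-N/4})$ under both $K$ and $\nu$, because $B^2\ge1/N$. Therefore
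\[
\sup_{|s|\le L_N}V(s)\prec1,\qquad\sup_\xi\int|\wh\Phi-\Phi|K\,d\zeta\prec\epsilon/B .
\]

\emph{Step 2: numerator and denominator.} If $L_N^2r^*\le c_*$, let $d=\epsilon/\sqrt{c_*B}$. Otherwise let $d=N^{-1/4}$, in which case $d\le N^{-1/4}L_N^2r^*/c_*$. In both cases $\epsilon\le d\le1/2$, and by Lemma \ref{lem:iv}, $d$ is admissible in Lemma \ref{lem:ridge} for all $|s|\le L_N$. Since $\bar p\le M$, Lemmas \ref{lem:log} and \ref{lem:ridge} and \eqref{eq:sup} give
\[
\Delta_0\prec d+\epsilon/B\prec d_N:=N^{-1/4}r^*+\epsilon/B .
\]
Let $p^*$ be the continuous density of $S$ under $P^*$, and let $q^*$ be the continuous version of $\E^*[U\mid S=\cdot\,]\,p^*$. They are given by the same integrals as $p_K$ and $q_K$, without the cutoff in $\xi$. After integration in $\zeta$, the integrands are bounded by a multiple of $\prod_t(|\varphi|+|\psi|)(\xi_t)$. By \eqref{eq:L}, removing the cutoff changes them by $O(1/N)$ uniformly. Using also $\max_i\|\wh Z_i-Z_i\|\prec\epsilon$ and the Lipschitz bound, we obtain
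\[
\max_i\Big(|\wh p(\wh S_i)-p^*(S_i)|+\|\wh q(\wh S_i)-q^*(S_i)\|\Big)\prec d_N .
\]

\emph{Step 3: regret.} Adjoining the independent errors preserves closeness, so Lemma \ref{lem:change} applies with $P^\sharp=P^*$. Denote the resulting rule by $m^*$. By \eqref{eq:quot},
\[
\|\wt\lambda-m^*\|^2\prec1+\sum_i\min\{1,d_N/p^*(S_i)\}.
\]
The number $d_N$ is not random, so the summands are i.i.d.\ in $[0,1]$. By Bernstein's inequality and Lemma \ref{lem:change}(b), their sum is $\prec Nd_N+N\tau$. Bounding $r^*$ by Lemma \ref{lem:change}(a) gives
\begin{equation}\label{eq:main}
\|\wt\lambda-m^*\|^2\prec N^{-1/4}\Ror+N^{1/2}/B+N\tau .
\end{equation}
We always have $\|\wt\lambda_i-m_i^*\|\lesssim C_N+\|Y_i\|$, so the exceptional event contributes $o(1)$ to the expectation. The theorem now follows from $\Reg(\wt\lambda)\le2\E\|\wt\lambda-m^*\|^2+2\E\|m^*-m\|^2$ and Lemma \ref{lem:change}(a).
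\end{proof}

\subsection{Minimax regret}\label{sec:lower}

Both lower bounds use Le Cam's two-point method. Consider two models with $\rho=0$, distributions $P_\pm$ of $S_i$, and oracle rules $m_\pm$. Suppose that their squared Hellinger distance is $O(1/N)$. The Hellinger affinity of their $(N-1)$-fold products is then bounded below, and so is the mass of the minimum of these products. For any estimator,
$\|\wh\lambda_i-m_+(S_i)\|^2+\|\wh\lambda_i-m_-(S_i)\|^2\ge\frac12\|m_+(S_i)-m_-(S_i)\|^2$.
Integrate against $(P_+\wedge P_-)\otimes(P_+^{N-1}\wedge P_-^{N-1})$ and sum over $i$ to get
\begin{equation}\label{eq:lecam}
\max_\pm\Reg(\wh\lambda)\gtrsim N\int\|m_+-m_-\|^2\,d(P_+\wedge P_-).
\end{equation}

Let $\ell$ be the standard logistic density. It satisfies $\ell(u+x)\le e^{|x|}\ell(u)$, and each of its derivatives is bounded by a multiple of $\ell$. In both constructions $\rho=0$, $Y_0\sim\ell$, and $\delta_1,\dots,\delta_J\sim\mathcal N(0,1)$. These variables are independent of each other and of $(\alpha,\delta_0)$. Then \eqref{eq:relevance} and the shift condition in $\cP_1$ hold for large $M$, and $\pi$ and $\pi_B$ are $(O(B),0)$-close for $B\le1$.

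Fix an even $C^\infty$ density $f_\circ$ that is zero on $[-5,5]$, positive elsewhere, constant on $[6,18]$, and proportional to $\ell$ on $[19,\infty)$.

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
On $\cP_1$, $\pi$ and $\pi_B$ are $(0,MB)$-close and $\Ror\lesssim N$. Theorem \ref{thm:oracle} with $B=N^{-1/4}$ gives the upper bound. We turn to the lower bound.

\emph{Step 1: construction.} Let $\beta$ be the convolution of $\mathbf 1_{[-1/2,1/2]}$ with an even $C^\infty$ density supported in $[-1/2,1/2]$. For $\Omega$ a positive integer multiple of $2\pi$, the function $\chi(u)=\beta(u)\cos(\Omega u)$ is even, is supported in $[-1,1]$, and has integral zero. Fix a $C^\infty$ density $g$ supported in $[-3,3]$ and a constant $c_3>0$ with $c_3\le\min\{g,\ell/2\}$ on $[-2,2]$. Put $\vartheta=N^{-1/4}$ and
\[
f_0=(1-\vartheta)f_\circ+\vartheta\ell,\qquad
f_\pm=f_0+c_3\vartheta\,\chi(\cdot\mp1),\qquad
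g_\pm=g+c_3\,\chi(\cdot\pm1).
\]
These are densities, $f_\pm$ has mean zero, and $f_\pm\ge\vartheta\ell/2$. In model $\pm$ the errors have density $f_\pm$, $\alpha\sim\ell$, and $\alpha+\delta_0\sim g_\pm$ independently of $\alpha$. Thus $(\alpha+\delta_0,U_{t_0})$ is independent of all coordinates of $S$ other than $Z_{t_0}$.

Several integrals below contain exactly one factor $\chi$. Integrating by parts $k$ times bounds each of them by $c(k)\Omega^{-k}$ times the stated envelope, where $c(k)$ depends on neither $N$ nor $\Omega$. We can therefore choose $\Omega=\Omega_N\to\infty$ with $\Omega_N=N^{o(1)}$ and $\inf_kc(k)\Omega_N^{-k}\le1/N$. For each $k$, $\|f_\pm^{(k)}\|_1=O(1+\vartheta\Omega_N^k)$ is then bounded in $N$. Also $f_\pm\lesssim\ell$. All these models therefore belong to $\cP_1$ when $M$ and the $A_k$ are large enough.

\emph{Step 2: periods other than $t_0$.} The vector $(\alpha+U_t)_{t\ne t_0}$ has density $\Lambda(f_\pm)$, where
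\[
\Lambda(f)(z)=\int\ell(\alpha)\prod_{t\ne t_0}f(z_t-\alpha)\,d\alpha .
\]
We claim that $\Lambda(f_0)\gtrsim\Lambda(\ell)$. Outside $(-6,6)$ we have $f_0\gtrsim\ell$. For fixed $z$, the values of $\alpha$ with $|z_t-\alpha|<6$ for some $t$ have measure at most $12T$. They occupy at most half of any interval of length $24T$, and on such an interval the integrand of $\Lambda(\ell)$ varies by a bounded factor. This proves the claim.

Expand the product in $\Lambda(f_\pm)$. Terms with one factor $\chi$ are $O(\Lambda(\ell)/N)$ by integration by parts in $\alpha$, since every derivative of $f_0$ and of $\beta(\cdot\mp1)$ is bounded by a multiple of $\ell$. Terms with at least two such factors are $O(\vartheta^2\Lambda(\ell))$. Hence $\Lambda(f_\pm)/\Lambda(f_0)=1+O(N^{-1/2})$, and the squared Hellinger distance is $O(1/N)$. Adding the independent variables $\delta_1,\dots,\delta_J$ cannot increase it.

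\emph{Step 3: period $t_0$.} The density of $Z_{t_0}$ is $p_\pm=f_\pm*g_\pm\gtrsim\vartheta\ell$. The opposite shifts cancel in the convolution, so
\[
p_\pm=f_0*g+c_3^2\vartheta\,\chi*\chi+O(\ell/N).
\]
The squared Hellinger distance between $p_+$ and $p_-$ is $O(N^{-2}/\vartheta)$, and \eqref{eq:lecam} applies.

We have $\E_\pm[U_{t_0}\mid S]=(q_\pm/p_\pm)(Z_{t_0})$, where $q_\pm=(uf_\pm(u))*g_\pm$. Here the shifts do not cancel. With $\chi_1(u)=u\chi(u)$, the term of $q_\pm$ with two factors $\chi$ is $c_3^2\vartheta(\chi_1*\chi\pm\chi*\chi)$. So on $[-2,2]$,
\[
q_+-q_-=2c_3^2\vartheta\,\chi*\chi+O(1/N).
\]
On this interval only errors in $[-5,5]$ contribute, so $p_\pm\asymp\vartheta$ and $|q_\pm|\le5p_\pm$. Moreover, $\chi*\chi(z)=\frac12\cos(\Omega z)\,\beta*\beta(z)+O(1/\Omega)$, and therefore $\int_{-2}^2(\chi*\chi)^2\gtrsim1$. It follows that
\[
\int_{-2}^2\Big(\frac{q_+}{p_+}-\frac{q_-}{p_-}\Big)^2\min\{p_+,p_-\}\gtrsim\vartheta .
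\]
The first two coordinates of $m_\pm$ sum to $Z_{t_0}-q_\pm/p_\pm$. By Step 2, the two distributions of the other coordinates of $S$ have overlap $1-o(1)$. Thus \eqref{eq:lecam} gives regret $\gtrsim N\vartheta=N^{3/4}$.
\end{proof}

\subsection{Ratio optimality}

\begin{proof}[Proof of Theorem \ref{thm:ratio}]
\emph{Part (a).} Since $L_N/B=N^{o(1)}$, we have $t_N=N^{1/2+o(1)}$. By Theorem \ref{thm:oracle}, uniformly on $\cP$,
\[
\Reg(\bar\lambda)\le2\Reg(\wt\lambda)+2t_N\le o(1)\Ror+N^{1/2+o(1)} .
\]

\emph{Part (b).} In this part, $\prec$ allows powers of $L_N/B$ in place of powers of $L_N$. Let $F=\mathcal N(0,\sigma^2)$. Assumption \ref{as:tails} bounds $\sigma^2$ above and away from zero.

We first bound the regret of $\check\lambda$, using the variance inflation argument of Brown and Greenshtein (2009) and Liu, Moon, and Schorfheide (2020). Let $P^\dagger$ have prior $\pi_B$ and errors from $\mathcal N(0,\sigma^2+h^2)$. On $\{\|u\|\le\log N\}$, the log ratio of the two error densities is $O(h^2\log^2N)=o(1)$. The complement has probability $O(1/N)$ under both. So $P^\dagger$ is $(o(1),O(1/N))$-close to the true distribution. Under $P^\dagger$, $S$ has density $p^\dagger(x)=\E k_N(x-S)$. By Tweedie's formula, $\E^\dagger[U\mid S]=q^\dagger/p^\dagger$ with $q^\dagger=-(\sigma^2+h^2)\nabla_zp^\dagger$.

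Both $k_N$ and $\|\nabla_zk_N\|$ are bounded by a power of $L_N/B$, and their squares are bounded by such a power times $k_N$. Condition on $S_i$ and apply Bernstein's inequality to the terms $j\ne i$. The averages over $j$ of $k_N(S_i-S_j)$ and $\nabla_zk_N(S_i-S_j)$ differ from $p^\dagger(S_i)$ and $\nabla_zp^\dagger(S_i)$ by
\[
\prec\Delta_i:=\sqrt{p^\dagger(S_i)/N}+1/N .
\]
Next, $\max_j\|S_j\|\prec1$, $\max_j\|\wh S_j-S_j\|\prec\epsilon$, and $|\wh\sigma^2-\sigma^2|\prec\epsilon$. Passing from $S$ to $\wh S$ therefore changes $\log k_N(S_i-S_j)$ by $\prec\epsilon$. Since $\nabla_zk_N=-zk_N/h^2$, the use of $\wh\rho$ and $\wh\sigma^2$ changes each summand of $\check p$ and $\check q$ by $\prec\epsilon\,k_N(S_i-S_j)$. As $p^\dagger\prec1$, the total effect is $\prec\epsilon(p^\dagger(S_i)+\Delta_i)\prec\Delta_i$. By \eqref{eq:quot},
\[
\|\check\lambda_i-m_i^\dagger\|^2\prec1/N+\min\big\{1,1/(Np^\dagger(S_i))\big\}.
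\]
The exceptional event is negligible as before. The two parts of Lemma \ref{lem:change} now give
\begin{equation}\label{eq:gauss}
\Reg(\check\lambda)\le o(1)\Ror+N^{o(1)} .
\end{equation}

It remains to check that the projection preserves this bound. Projection onto $\mathcal B$ is 1-Lipschitz, so
\[
\|\bar\lambda-m\|\le\|\check\lambda-m\|+\mathrm{dist}(m,\mathcal B)
\le\|\check\lambda-m\|+\|m-m^*\|+\big(\|m^*-\wt\lambda\|-\sqrt{t_N}\big)_+ .
\]
The ratio $t_N/N^{1/2}$ eventually exceeds every fixed power of $L_N/B$. By \eqref{eq:main}, the last term therefore has mean square at most $N^{-1/4+o(1)}\Ror+o(1)$. Lemma \ref{lem:change}(a) and \eqref{eq:gauss} handle the other two terms. Hence $\Reg(\bar\lambda)\le o(1)\Ror+N^{o(1)}$ uniformly.

\emph{Part (c).} Use the setup at the start of Section \ref{sec:lower}, with error density $f_\circ$ and $\alpha=0$. Put $\vartheta=N^{-1/2}$. In model $\pm$, let $\delta_0=\pm12$ with probability $\vartheta$ and $\delta_0=0$ otherwise. The union of these pairs over $N\ge4$ is a class that satisfies all the assumptions, with $B_N=1/\log N$.

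The two distributions of $S$ differ only in the independent coordinate $Z_{t_0}$, whose density is
\[
p_\pm=(1-\vartheta)f_\circ+\vartheta f_\circ(\cdot\mp12).
\]
These densities agree on $[-6,6]$, because $f_\circ$ is even and is constant on $[6,18]$. Elsewhere $|p_+-p_-|\lesssim\vartheta\ell\lesssim\vartheta p_-$. The squared Hellinger distance is thus $O(\vartheta^2)=O(1/N)$. The event $|Z_{t_0}|\le5$ has probability $10\vartheta f_\circ(12)$, and on it the posterior mean of $\delta_0$ is $\pm12$. By \eqref{eq:lecam}, every estimator has regret $\gtrsim\sqrt N$ in one of the two models.

For $J_0=0$, the rule that reports zero shows that $\Ror\le144\sqrt N$ in both models. For $J_0\ge1$, set $\delta_1=\dots=\delta_J=0$ instead. This leaves the preceding argument unchanged and gives the same bound on $\Ror$. So for $\varepsilon_0\le1/2$ the denominator in \eqref{eq:ratio} is at most $145\sqrt N$, which proves (c).
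\end{proof}

\subsection{Extensions}

\begin{proof}[Proof of Proposition \ref{prop:known}]
The pair of models in the proof of Theorem \ref{thm:minimax} lies in $\cP_2\subset\cP_1$, which gives the first claim. The pair in the proof of Theorem \ref{thm:ratio}(c) also lies in $\cP_2$ and has a common $F$. This gives the lower bound $N^{1/2}$ when $F$ is known.

For the matching upper bound, take $B=1/\log N$ and $\wh\kappa=\psi\overline\varphi/(|\varphi|^2+1/N)$. The proof of Lemma \ref{lem:ridge} applies with $\bg=1$ and $V=1$, so $d=\epsilon$ is admissible. The proof of \eqref{eq:main} then gives $\E\|\wt\lambda-m^*\|^2\le N^{1/2+o(1)}$. On $\cP_2$, perturbing $Y_0$ does not change the posterior mean. Thus $m^*$ differs from $m$ only by truncation, and $\E\|m^*-m\|^2=O(1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pointwise}]
Let $u(x)=\E[U\mid S=x]$ and $k(x)=e^{-\|x\|^2/(2B^2)}$. Then $q_K/p_K=\mathcal A_Bu$, where
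$\mathcal A_Bw(x)=\E[k(x-S)w(S)]/\E k(x-S)$.
We use the covering argument of Devroye and Krzy\.zak (1989). Partition $\R^{T+1}$ into cubes $E_j$ of side $B$. For $x\in E_j$, we have $\E k(x-S)\gtrsim\P(S\in E_j)$. Summing over the cubes gives, for $R\ge1$ and $d>0$,
\begin{equation}\label{eq:cover}
\sup_{x_0}\int\frac{k(x-x_0)}{\E k(x-S)}\,\P(S\in dx)\lesssim1,\qquad
\P\big(\|S\|\le R,\ p_K(S)\le d\big)\lesssim R^{T+1}d .
\end{equation}
By the first bound and Jensen's inequality, the operators $\mathcal A_B$ are uniformly bounded on $L^2$ of the distribution of $S$. For bounded continuous $w$, $\mathcal A_Bw\to w$ boundedly on the support of $S$. Such functions are dense, so $\mathcal A_Bu\to u$ in $L^2$. Hence $[q_K/p_K]_{C_N}\to u$ in $L^2$ as well.

Let $\theta=1/200$, and let $\mathcal E$ be the event that $|\wh\rho-\rho|\le N^\theta\epsilon$ and $N^{-1}\sum_j\|Y_j\|^2\le N^\theta$. By \eqref{eq:rho} and Markov's inequality, $\P(\mathcal E^c)=O(N^{-\theta})$. At the true $\rho$, each sample moment in \eqref{eq:moments} has mean squared error $O(1/N)$, uniformly in the frequency. Using \eqref{eq:plug} and $|\wh b|,|\wh\Phi|\le1$, we get
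\[
\E[V(s)^2\mathbf 1_{\mathcal E}]\lesssim N^{4\theta}(1+s^2),\qquad
\E[|\wh\Phi-\Phi|^2\mathbf 1_{\mathcal E}]\lesssim N^{4\theta-1}(1+\|\xi\|^2).
\]
Apply \eqref{eq:sup} with $\bar p\le1/B$, Lemma \ref{lem:ridge} with $d=N^{-1/4}$, and the finite variance case of Lemma \ref{lem:log}. This gives $\E[\Delta_0\mathbf 1_{\mathcal E}]\le N^{4\theta-1/8+o(1)}$. The Lipschitz constants of $p_K$ and $q_K$ are $N^{o(1)}$. Hence, for some $c>0$ and outside an event of probability $O(N^{-c})$,
\[
|\wh p(\wh S_i)-p_K(S_i)|+\|\wh q(\wh S_i)-q_K(S_i)\|\le N^{-1/12},\qquad p_K(S_i)\ge N^{-1/24}.
\]
The second inequality uses \eqref{eq:cover} with $R^{T+1}=N^{1/48}$. By \eqref{eq:quot}, the mean squared difference between the estimated and the population truncated ratios tends to zero. Finally, $\E\|\wh Z_i-Z_i\|^2\to0$, because $\wh\rho$ is bounded and consistent and $\E\|Y_i\|^2<\infty$. These bounds are uniform in $i$, so $\Reg(\wt\lambda)=o(N)$.
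\end{proof}

\end{document}
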